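\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\avg}{\mathsf{avg}}

\title{Differentially-Private Clustering in Every Metric Space\\ from $o(\log n)$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without privacy, $k$-median and $k$-means in an $n$-point metric space can be approximated from a sample whose size does not depend on $n$. With differential privacy, the known algorithms for general metrics use order $\log n$ samples, the price of choosing among $n$ centers with the exponential mechanism. We show that this price can be avoided. For fixed $k$, $\eps$ and accuracy, and for any $\delta=n^{-o(1)}$, a sample of size $o(\log n)$ gives an $(\eps,\delta)$-private $2$-approximation for $k$-median and $4$-approximation for $k$-means in every $n$-point metric. Both ratios and the condition on $\delta$ are sharp. We also obtain a private constant-factor $k$-median algorithm whose additive error is $o(\log n)$ times the diameter. The results are information-theoretic, and the saving over $\log n$ grows very slowly.
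\end{abstract}

\section{Introduction}

Clustering is often run on sensitive records, and it is often run on a small random sample of them. One would like to know how large the sample must be if the published centers are to be both accurate and differentially private~\cite{DMNS}.

\begin{definition}
A dataset is a sequence of records. Two datasets of the same length are \emph{neighbors} if they differ in one record. An algorithm $\cA$ is $(\eps,\delta)$-\emph{differentially private} (DP) if $\Pr[\cA(D)\in E]\le e^\eps\Pr[\cA(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

Blocki, Grigorescu and Mukherjee~\cite{BGM} initiated the study of private clustering by sampling. In a general metric space with $n$ points their sample size grows like $\log n$. They contrast this with the non-private bound of Czumaj and Sohler~\cite{CS}, which does not depend on $n$. That bound takes the centers from the sample, and a private algorithm cannot publish sampled records. The difference matters when the space is far larger than the dataset. For strings of length $d$ under an arbitrary metric, $\log n$ is proportional to $d$.

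There are good reasons to expect that $\log n$ is necessary. It is necessary for pure privacy~\cite{GLMRT}. It is also necessary for selecting one of $n$ unstructured candidates, even when $\delta>0$~\cite{BU,SU}. The known ways around it rely on geometry, such as averaging and adding Gaussian noise, or on a small set of outstanding candidates. An arbitrary metric offers neither. We show that $\log n$ can be beaten in every metric all the same.

\subsection{Contributions}

Let $(V,d)$ be a public metric space with $n\ge2$ points and diameter $M$. For a dataset $D$ of points of $V$ and a set $C\subseteq V$ of at most $k$ centers, let
\[
\cost(D,C)=\sum_{x\in D}d(x,C)^z,\qquad \opt(D)=\min_C\cost(D,C).
\]
Here $z=1$ is $k$-median and $z=2$ is $k$-means. The subscript $\avg$ denotes division by $|D|$, and $\log$ has base $2$. In this subsection $k$, $\eps$ and the accuracy $\eta>0$ are fixed.

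\medskip\noindent{\bfseries Private clustering below $\log n$.}
Suppose that $\log(1/\delta)=o(\log n)$. The following hold in every $n$-point metric.
\begin{enumerate}
\item There is an $(\eps,\delta)$-DP algorithm that reads $s=o(\log n)$ random records of any dataset with $|D|\ge s$, and outputs $C$ with $\E\,\cost_\avg(D,C)\le 2^z\opt_\avg(D)+\eta M^z$ (Theorem~\ref{thm:main}).
\item There is an $(\eps,\delta)$-DP $k$-median algorithm with $\E\,\cost(D,C)\le5\,\opt(D)+o(M\log n)$ on datasets of every size (Theorem~\ref{thm:additive}).
\end{enumerate}
To our knowledge, these are the first bounds below $\log n$ for general metrics at any constant approximation ratio. Both follow from a selection theorem that makes no reference to a metric (Theorem~\ref{thm:select}).

\medskip\noindent{\bfseries The exact boundary.}
Both conditions in the first result are necessary (Theorem~\ref{thm:lower}). Thus for $\eps\le 1$ and $\delta=\delta(n)\to0$, approximation ratio $\alpha$ is achievable with $o(\log n)$ records for every fixed $\eta$ \emph{if and only if}
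\[
\alpha\ge2^z\qquad\text{and}\qquad\log(1/\delta)=o(\log n).
\]

\medskip\noindent{\bfseries Techniques.}
The exponential mechanism pays $\log n$ because its uniform prior may give the good solutions mass $n^{-\Omega(1)}$. We build from the data a prior that gives them mass $n^{-o(1)}$. Small random groups of records cast \emph{votes}, and a vote charges each candidate roughly its description length given the group. Such a vote can depend heavily on a single record. We show that it can be smoothed so that, whichever record is removed, the rest of the group reproduces it almost exactly from a constant amount of advice. This step uses the fact that a record has only $O(\log n)$ bits. Finally we add decoy votes with random advice. A vote involving a given person is then close to a decoy that does not involve that person, and it is hidden by the fluctuations of the decoys.

\medskip\noindent{\bfseries What is not achieved.}
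The proof uses Ramsey's theorem, so the factor saved over $\log n$ tends to infinity extremely slowly. The true sample size lies between about $\sqrt{\log n}$ and $o(\log n)$ (Section~\ref{sec:lower}), and we do not determine it. We bound the number of records read and make no claim of sublinear running time. The algorithm uses a finite table that depends only on the public metric and the parameters, and we prove only that this table exists.

\subsection{Related Work}

Clustering by uniform sampling was analyzed by Mishra, Oblinger and Pitt~\cite{MOP} and by Czumaj and Sohler~\cite{CS}, and was made private in~\cite{BGM}. For private $k$-median in general metrics, the exponential mechanism~\cite{MT} has additive error $O(Mk\log n/\eps)$. Gupta et al.~\cite{GLMRT} gave a polynomial-time algorithm and a lower bound of $\Omega(Mk\log(n/k)/\eps)$ for $\delta=0$. Jones, Nguyen and Nguyen~\cite{JNN} obtained additive error $O(Mk\log n\log(1/\delta)/\eps)$ in polynomial time, and noted that the lower bound extends to inverse-polynomial $\delta$. Our results concern larger $\delta$, such as $\delta=|D|^{-10}$ when $|D|=n^{o(1)}$.

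In $d$-dimensional Euclidean space, a positive $\delta$ reduces the dependence on $d$ to about $\sqrt d$~\cite{NS,GKM}. Peter, Tsfadia and Ullman~\cite{PTU} proved that this is tight at every constant ratio. The choosing mechanism~\cite{BNS} and the large margin mechanism~\cite{CHS} avoid $\log n$ when few candidates score well. Lower bounds for general selection appear in~\cite{BU,SU,FLT}.

Several ingredients of our proof come from elsewhere. That conditioning on a few samples makes further samples nearly independent is the pinning argument of~\cite{Mon,RT}. Lemma~\ref{lem:row} replaces an object by a set of look-alikes, as in the proofs of non-Shannon information inequalities~\cite{ZY,MMRV}. The decoys follow the privacy blanket idea of~\cite{BBGN}, although our blanket is made from the other people's records. Ramsey's theorem has been used before to prove lower bounds for privacy~\cite{ALMM}.

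\section{Private Approximate Clustering from Few Samples}

In this section we describe a generic selection algorithm $\cA$, prove that it is private and accurate, and then apply it to clustering.

A \emph{selection problem} of arity $k$ and length $L$ consists of a finite set $\cX$ of records, the candidate set $\cY=\cX^k$, a family $\cG$ of subsets of $\cY$, and a loss $\ell:\cX\times\cY\to[0,1]$. Here $L$ is an integer with $|\cY|,|\cG|\le2^L$. For $X=(x_1,\dots,x_s)\in\cX^s$ put $\ell(X,y)=\frac1s\sum_i\ell(x_i,y)$. We write $X^j$ for the distribution of $j$ records drawn from $X$ uniformly with replacement. A set $G\in\cG$ is \emph{$p$-heavy} for $X$ if $\Pr_{y\sim X^k}[y\in G]\ge p$.

\begin{theorem}\label{thm:select}
For every $k\ge1$ and $\eps,\eta,p,\beta\in(0,1]$ there is a constant $c$ with the following property. For every selection problem of arity $k$ and length $L$, every $\delta\in(0,1/2]$ and every
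\[
s\ge\beta L+c\ln(1/\delta),
\]
there is an $(\eps,\delta)$-DP algorithm $\cA:\cX^s\to\cY$, invariant under reordering its input, such that
\[
\E\,\ell(X,\cA(X))\le\max_{y\in G}\ell(X,y)+\eta
\]
for every $X$ and every $G\in\cG$ that is $p$-heavy for $X$.
\end{theorem}

\begin{remark}
The algorithm is not told $G$. A non-private algorithm can hit $G$ by trying about $1/p$ tuples of records. The exponential mechanism gives the stated guarantee when $s$ is of order $L/(\eps\eta)$. The content of the theorem is that $\beta$ may be arbitrarily small.
\end{remark}

\subsection{Generic Algorithm $\cA$}

The algorithm uses the following lemma as a black box. It is proved in Subsection~\ref{sec:votes}.

\begin{lemma}[Votes]\label{lem:votes}
For every $k\ge1$ and $p,\kappa\in(0,1]$ there are integers $t,L_0$ and a finite set $\Sigma$ with the following property. Every selection problem of arity $k$ and length $L\ge L_0$ has functions $v_{a,\sigma}:\cY\to[0,2L]$, for $a\in\cX^t$ and $\sigma\in\Sigma$, and a map $a\mapsto\sigma(a)\in\Sigma$, such that:
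\begin{enumerate}
\item[(V1)] $\sum_y2^{-v_{a,\sigma}(y)}\le2^t$ for all $a$ and $\sigma$.
\item[(V2)] For every $a$ and every position $j\in[t]$ there is $\sigma'\in\Sigma$ such that
\[
\|v_{a,\sigma(a)}-v_{a,\sigma'}\|_\infty\le\kappa L/t,
\]
and $v_{a',\sigma'}=v_{a,\sigma'}$ whenever $a'$ differs from $a$ only in position $j$.
\item[(V3)] If $G$ is $p$-heavy for a dataset $X$, there is a nonempty $Y\subseteq G$ such that, for $y$ uniform in $Y$ and an independent $a\sim X^t$,
\[
\E\,v_{a,\sigma(a)}(y)\le\log|Y|+\kappa L.
\]
\end{enumerate}
\end{lemma}

Apply the lemma with $\kappa=\eps\eta\beta/48$, and set
\[
\eps_0=\frac{\eps}{24},\qquad c_1=\frac{2\kappa}{\beta},\qquad c_2=\frac{4t}{\beta},\qquad
\lambda=\min\Big\{\frac\kappa8,\frac{\eps e^{-c_2}}{24}\Big\}.
\]
None of these depends on $L$, $s$ or $\delta$. We may assume that $L$ and $s$ exceed any given constant. Indeed, raising $L$ to a constant adds only a constant to $\beta L$, and the term $c\ln(1/\delta)$ absorbs it.

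A \emph{ballot} is a pair $(I,\sigma)\in[s]^t\times\Sigma$. Its vote is $v_{X_I,\sigma}$, where $X_I\in\cX^t$ lists the records indexed by $I$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm $\cA$}, on input $X\in\cX^s$.
\begin{enumerate}
\item Independently for each $I\in[s]^t$, cast the \emph{regular} ballot $(I,\sigma(X_I))$ a Poisson number of times with mean $s^{1-t}/t$.
\item Independently for each $(I,\sigma)$, cast it as a \emph{decoy} a Poisson number of times with mean $(\lambda/|\Sigma|)\,s^{1-t}/t$.
\item Let $F:\cY\to\mathbb R$ be $t/s$ times the sum of the votes of all ballots cast.
\item Output $y\in\cY$ with probability proportional to $2^{-F(y)}\exp(-\eps_0 s\,\ell(X,y))$.
\end{enumerate}
\end{minipage}}
\end{center}
On average there are $s/t$ regular ballots and $\lambda s/t$ decoys. Only $y$ is released. The output distribution does not depend on the order of the records.

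\subsection{Privacy of $\cA$}

A Poisson process with intensity $\mu$ on a finite set is a family of independent Poisson counts with means $\mu(b)$. We write $|\mu|=\sum_b\mu(b)$.

\begin{lemma}\label{lem:poisson}
Let $\mu_0>0$ and $0<\rho\le\eps/128$. For $j=1,2$ let $\mu_j=\mu_0+\omega_j$, where $0\le\omega_j\le2\rho\mu_0$ and $|\omega_j|\le2$. Then every event $E$ satisfies $\Pr_{\mu_1}[E]\le e^{\eps/2}\Pr_{\mu_2}[E]+e^{-\eps^2/(512\rho)}$.
\end{lemma}

\begin{proof}
Put $r=\mu_1/\mu_2-1$. Then $|r|\le2\rho$ and $\sum\mu_2r^2\le2\rho\sum|\omega_1-\omega_2|\le8\rho$. Let $\Lambda$ be the likelihood ratio of the first process to the second, and let $q=\eps/(128\rho)\ge1$. Since $(q+1)|r|\le1$, we have $(1+r)^{q+1}\le1+(q+1)r+(q+1)^2r^2$. Hence
\[
\E_{\mu_1}\Lambda^q=\exp\Big(\sum\mu_2\big[(1+r)^{q+1}-1-(q+1)r\big]\Big)\le e^{32\rho q^2}.
\]
Markov's inequality gives $\Pr_{\mu_1}[\Lambda>e^{\eps/2}]\le e^{32\rho q^2-q\eps/2}=e^{-\eps^2/(512\rho)}$.
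\end{proof}

\begin{proof}[Proof of privacy in Theorem~\ref{thm:select}]
Let $X,X'$ differ in record $i$. For an intensity $\mu$ on the ballots whose index tuple avoids $i$, let $P_\mu$ be the output distribution when the ballots are drawn with intensity $\mu$ and the term $\ell(x_i,y)$ is omitted in Step 4. This distribution does not involve record $i$.

Split the ballots cast on input $X$ into three independent processes.
\begin{itemize}
\item The ballots that avoid $i$. Their intensity $\mu_0$ is the same for $X$ and $X'$. It is at least $(\lambda/|\Sigma|)s^{1-t}/t$ on every such ballot.
\item The regular ballots in which $i$ occurs exactly once. Their number $N_1$ has mean at most $(s/t)(t/s)=1$.
\item All other ballots containing $i$. Their number $N_2$ has mean at most $\lambda+t/s\le2\lambda$.
\end{itemize}
We modify the run as follows. Omit $\ell(x_i,y)$ and delete the ballots of the third kind. Replace each ballot of the second kind by $(I',\sigma')$. Here $\sigma'$ is given by (V2) for the position of $i$ in $I$, and $I'$ is $I$ with $i$ replaced by a fresh uniform index from $[s]\setminus\{i\}$.

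The replacement ballots form a Poisson process, independent of the first and third processes. Its intensity $\nu$ has $|\nu|\le1$. A given $I'$ arises from at most $t$ tuples $I$, from each with probability $1/(s-1)$. Therefore
\[
\nu\le\rho\mu_0,\qquad\text{where }\rho=\frac{t|\Sigma|}{\lambda(s-1)}.
\]

By (V2), a replacement changes $F$ by at most $\kappa L/s\le c_1/2$ at every $y$. A deletion changes it by at most $2tL/s\le c_2/2$. If all natural logarithms of weights change by at most $u$, the normalized probabilities change by a factor in $[e^{-2u},e^{2u}]$. So, given all the ballots, the probability of each output in the real run is within a factor
\[
\exp\big(\pm(2\eps_0+c_1N_1+c_2N_2)\big)
\]
of its probability in the modified run.

For any function $\Phi$ of the replacement process and any real $u$, the Poisson formula gives
\[
\E_\nu[e^{uN_1}\Phi]=e^{|\nu|(e^u-1)}\,\E_{e^u\nu}[\Phi].
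\]
Also, $N_2$ is independent of the modified run. Each of $2\eps_0$, $e^{c_1}-1$ and $2\lambda e^{c_2}$ is at most $\eps/12$. Averaging over the ballots therefore gives, for every event $E$,
\[
e^{-\eps/4}P_{\mu_0+e^{-c_1}\nu}(E)\le\Pr[\cA(X)\in E]\le e^{\eps/4}P_{\mu_0+e^{c_1}\nu}(E).
\]
The same holds for $X'$ with some $\nu'$ that obeys the same bounds as $\nu$. Apply Lemma~\ref{lem:poisson} with $\omega_1=e^{c_1}\nu$ and $\omega_2=e^{-c_1}\nu'$. Its conclusion is preserved by post-processing, so
\[
\Pr[\cA(X)\in E]\le e^{\eps}\Pr[\cA(X')\in E]+e^{\eps/4}e^{-\eps^2/(512\rho)}.
\]
Since $1/\rho$ is a constant multiple of $s-1$, the last term is at most $\delta$ when $c$ is large enough.
\end{proof}

\subsection{Accuracy of $\cA$}

\begin{proof}[Proof of accuracy in Theorem~\ref{thm:select}]
Let $\pi$ be the random distribution on $\cY$ proportional to $2^{-F}$. We first show that $\pi(G)$ is not too small.

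Let $N$ be the number of ballots cast and put $\theta=tN/s$. Then $\E|\theta-1|\le\lambda+\sqrt{2t/s}$. If $N\ge1$ and $\bar v$ is the average vote, then $F=\theta\bar v\ge\bar v-2L|\theta-1|$. By convexity and (V1),
\[
\log\sum_{y\in\cY}2^{-F(y)}\le t+2L|\theta-1|.
\]
This also holds if $N=0$, since the left side is then at most $L$. For the set $Y\subseteq G$ from (V3), Jensen's inequality gives
\[
\E\log\sum_{y\in Y}2^{-F(y)}\ge\log|Y|-\frac1{|Y|}\sum_{y\in Y}\E F(y)\ge-\kappa L-2\lambda L,
\]
where $2\lambda L$ bounds the contribution of the decoys. For large $L$ and $s$ we conclude that
\[
\E\log\frac1{\pi(G)}\le\kappa L+4\lambda L+2L\sqrt{2t/s}+t\le2\kappa L.
\]
Given the ballots, the output distribution $P$ is proportional to $\pi(y)e^{-\eps_0s\ell(X,y)}$. Thus
\[
\eps_0s\,\E_{y\sim P}\ell(X,y)+\mathrm{KL}(P\|\pi)=-\ln\E_{y\sim\pi}e^{-\eps_0s\ell(X,y)}
\le\eps_0s\max_{y\in G}\ell(X,y)+\ln\frac1{\pi(G)}.
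\]
Since $\mathrm{KL}\ge0$, the expected excess loss is at most $2\kappa L/(\eps_0s)\le48\kappa/(\eps\beta)=\eta$.
\end{proof}

\subsection{Construction of the Votes}\label{sec:votes}

Name the elements of $\cX$, $\cY$ and $\cG$ by $L$-bit strings. Let $K(\cdot\mid\cdot)$ be prefix Kolmogorov complexity relative to an oracle that contains these naming tables and the relation $y\in G$. Put $\mathrm I(a;b\mid e)=K(a\mid e)-K(a\mid b,e)$.

All arguments of $K$ below are tuples of boundedly many names. We write $\lesssim$ and $\approx$ for relations that hold up to an additive $O(\log L)$. The hidden constant depends on the bound on the number of names, and not on the oracle or the dataset. We take $L$ large enough that a tuple of $j\ge1$ names has complexity at most $2jL$. We use three standard facts, each valid relative to any oracle~\cite{LV}.
\begin{enumerate}
\item[(K1)] Kraft's inequality: $\sum_a2^{-K(a\mid b)}\le1$. Hence the average of $K(a\mid b)$ over $a$ in a finite set $Y$ is at least $\log|Y|$.
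\item[(K2)] If $Y\subseteq\cY$ can be enumerated from $b$ and $O(\log L)$ further bits, then $K(a\mid b)\lesssim\log|Y|$ for all $a\in Y$.
\item[(K3)] The Kolmogorov--Levin chain rule: $K(a,b\mid e)\approx K(a\mid e)+K(b\mid a,e)$. Up to $O(\log L)$, conditioning does not increase $K$, and $\mathrm I$ is nonnegative, is symmetric and obeys the chain rule.
\end{enumerate}
For a given problem only finitely many values of $K$ are used. They form the table hard-wired into $\cA$.

The construction has two main steps.
\begin{enumerate}
\item (Lemma~\ref{lem:row}) A heavy set contains a subset $Y$ whose elements can be described in about $\log|Y|$ bits from a constant number of random records.
\item (Lemma~\ref{lem:class}) Within a suitably homogeneous collection of records, a description that is available from half of the collection is available from every large enough part of it.
\end{enumerate}

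\begin{lemma}\label{lem:row}
For all $k,p,\kappa$ there is $w$ such that the following holds for large $L$. If $G$ is $p$-heavy for $X$, there is a nonempty $Y\subseteq G$ such that $\E\,K(y\mid W)\le\log|Y|+\kappa L$, where $y$ is uniform in $Y$ and $W\sim X^w$ is independent of $y$.
\end{lemma}

\begin{proof}
Let $N=\lceil11/(p\kappa)\rceil$ and $w=4^NNk$. Draw $y_0,u_1,u_2,\dots$ independently from $X^k$, and put
\[
e(j)=\E K(y_0\mid u_1,\dots,u_j),\qquad f(j)=\E K(G\mid u_1,\dots,u_j).
\]
Both lie in $[0,2L]$. Let $U_1=(u_1,\dots,u_j)$ and $U_2=(u_{j+1},\dots,u_{2j})$. By symmetry of $\mathrm I$,
\[
\E\,\mathrm I(y_0;G\mid U_1,U_2)\approx f(2j)-f(2j+1)\lesssim f(2j)-f(4j).
\]
So for $b=1,2$,
\[
\E\big[K(y_0\mid U_b)-K(y_0\mid U_1,U_2,G)\big]\lesssim e(j)-e(2j)+f(2j)-f(4j).
\]
The right side telescopes over $j=1,2,4,\dots,2^{N-1}$. Fix such a $j$ for which it is at most $4L/N$.

Next let $W_i$ consist of $i$ further independent copies of $U_1$. We have
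\[
\E\,\mathrm I(U_1;U_2\mid W_i)\approx\E K(U_1\mid W_i)-\E K(U_1\mid W_{i+1}),
\]
and $0\le K(U_1\mid W_i)\le2jL$. So for some $0\le i<jN$ the left side is $\lesssim2L/N$. Write $W'=W_i$ for this $i$. It consists of at most $w$ records.

Consider the following function of $(y_0,U_1,U_2)$:
\[
\xi=K(y_0\mid U_1)+K(y_0\mid U_2)-2K(y_0\mid U_1,U_2,G)+\E_{W'}\mathrm I(U_1;U_2\mid W').
\]
We have $\xi\gtrsim0$ always, and $\E\xi\lesssim10L/N$. Since $\Pr[y_0\in G]\ge p$, we can fix $(y_0,U_1,U_2)$ with $y_0\in G$ and $\xi\lesssim10L/(pN)$. Define
\[
Y=\{y\in G:\ K(y\mid U_b)\le K(y_0\mid U_b)\text{ for }b=1,2\}.
\]
This set contains $y_0$. It can be enumerated from $U_1,U_2,G$ and the two thresholds. By (K2),
\begin{equation}\label{eq:size}
K(y_0\mid U_1,U_2,G)\lesssim\log|Y|.
\end{equation}
The chain rule gives $\mathrm I(y;U_1\mid W')\lesssim \mathrm I(y;U_1\mid U_2,W')+\mathrm I(U_1;U_2\mid W')$ for every $y$. Expanding the first two terms and dropping some conditions yields
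\[
K(y\mid W')\lesssim K(y\mid U_1)+K(y\mid U_2)+\mathrm I(U_1;U_2\mid W')-K(y\mid U_1,U_2,W').
\]
Average over $y\in Y$ and $W'$. By the definition of $Y$, then (K1), then \eqref{eq:size},
\[
\E K(y\mid W')\lesssim\xi+2K(y_0\mid U_1,U_2,G)-\log|Y|\lesssim\log|Y|+\tfrac{10}{11}\kappa L.
\]
Finally, we may regard $W'$ as a prefix of $W$, so $K(y\mid W)\lesssim K(y\mid W')$.
\end{proof}

Call an element of $\cX^w$ a \emph{row}. In a sequence of rows, different positions count as different rows even if their contents agree. A set of rows is encoded by listing their contents in order. For a set $A$ of rows and $m\le j\le|A|$, define
\[
K_{m,j}(y,A)=\min_{\substack{B\subseteq A\\|B|=j}}\ \max_{\substack{U\subseteq B\\|U|=m}}K(y\mid U).
\]
This is nondecreasing in $j$. For $m=1$ it is the $j$th smallest of the numbers $K(y\mid W)$, $W\in A$. If $A'$ is $A$ with one row removed and $j\le|A'|$, then
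\begin{equation}\label{eq:interlace}
K_{m,j}(y,A)\le K_{m,j}(y,A')\le K_{m,j+1}(y,A).
\end{equation}
The second inequality holds because every $(j+1)$-subset of $A$ contains a $j$-subset of $A'$.

\begin{lemma}\label{lem:class}
For all integers $w,g\ge1$ there are integers $R,T_0$ such that the following holds for large $L$. Among any $T_0$ rows there is a set $A$ of $2R+1$ rows, together with integers $1=m_0\le m_1\le\dots\le m_g\le R$, such that
\begin{equation}\label{eq:transfer}
K_{m_i,2R+1}(y,A)\le K_{m_{i-1},R+1}(y,A)+L/g\qquad\text{for all }y\in\cY,\ 1\le i\le g.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi(m)=73g^2wm^2$, and let $R$ be the $g$-fold iterate of $\varphi$ applied to $1$. Color each set $B$ of at most $R$ rows by $\lfloor16gK(B)/L\rfloor$. There are at most $32gRw+1$ colors, independently of $L$. By Ramsey's theorem for hypergraphs, applied once for each set size, any $T_0$ rows contain a set $A$ of $2R+1$ rows in which the color of a subset depends only on its size. Here $T_0$ depends only on $w$ and $g$. Let $h(j)$ be the complexity of the first $j$ rows of $A$. Then
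\begin{equation}\label{eq:hom}
|K(B)-h(|B|)|\le L/(16g)\qquad\text{for all }B\subseteq A\text{ with }|B|\le R.
\end{equation}

We choose the $m_i$ in turn so that $m_i\le\varphi(m_{i-1})$. Suppose that $m=m_{i-1}$ has been chosen, so that $\varphi(m)\le R$. Put $\Delta(u)=h((u+1)m)-h(um)$. Then $0\lesssim\Delta(u)\lesssim wmL$. The differences $\Delta(u)-\Delta(u+8g)$ for $u=8g,16g,\dots,8g\cdot8gwm$ telescope to at most $2wmL$. So one of these $8gwm$ values of $u$ satisfies
\[
\Delta(u)-\Delta(u+8g)\le L/(4g).
\]
Set $m_i=um$ and $r=8g+1$. Every value of $u$ considered has $(u+r)m\le\varphi(m)\le R$, so all the set sizes involved are at most $R$.

Fix $y$. Let $B$ be an $(R+1)$-subset attaining $K_{m,R+1}(y,A)$, and let $S$ be any $m_i$-subset of $A$. Choose disjoint $m$-subsets $U_1,\dots,U_r$ of $B\setminus S$. Write $U_{-b}$ for the union of all of them except $U_b$, and $U_{<b}$ for the union of the first $b-1$. By the chain rule and four applications of \eqref{eq:hom},
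\[
\mathrm I(U_b;U_{<b}\mid S)\lesssim\mathrm I(U_b;U_{-b}\mid S)\lesssim\Delta(u)-\Delta(u+8g)+\frac{L}{4g}\le\frac L{2g}.
\]
Consequently,
\[
\sum_{b=1}^r\mathrm I(y;U_b\mid S)\lesssim\sum_{b=1}^r\Big[\mathrm I(y;U_b\mid S,U_{<b})+\mathrm I(U_b;U_{<b}\mid S)\Big]\lesssim2L+\frac{rL}{2g}.
\]
Some $b$ therefore has $\mathrm I(y;U_b\mid S)\lesssim3L/(4g)$. For this $b$,
\[
K(y\mid S)\lesssim K(y\mid U_b)+\frac{3L}{4g}\le K_{m,R+1}(y,A)+\frac{3L}{4g}.
\]
Taking the maximum over $S$ gives \eqref{eq:transfer} for large $L$.
\end{proof}

We can now prove Lemma~\ref{lem:votes}.

\begin{proof}[Proof of Lemma~\ref{lem:votes}]
Take $w$ from Lemma~\ref{lem:row} with $\kappa/8$ in place of $\kappa$. Let $g=\lceil18w/\kappa\rceil$, and take $R,T_0$ from Lemma~\ref{lem:class}. Put
\[
J=T_0,\qquad T=2J(2R+1),\qquad t=wT.
\]
View $a\in\cX^t$ as a sequence of $T$ rows.

An element $\sigma\in\Sigma$ specifies $J$ disjoint sets of row positions, called \emph{classes}. Each class has size $2R$ or $2R+1$ and comes with a sequence $(m_1,\dots,m_g)\in[R]^g$. For a class $A$ put
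\[
v_A(y)=\frac1{gR}\sum_{i=1}^g\ \sum_{j=R+1}^{2R}K_{m_i,j}(y,A),
\]
and let $v_{a,\sigma}$ be the average of $v_A$ over the $J$ classes. To define $\sigma(a)$, apply Lemma~\ref{lem:class} to the unused rows $J$ times. At least $T/2\ge T_0$ rows are unused each time.

\emph{Proof of (V1).} Every vote takes values in $[0,2L]$ and is at least $\min_UK(y\mid U)$, where $U$ ranges over the subsets of the $T$ rows. Kraft's inequality gives $\sum_y2^{-v_{a,\sigma}(y)}\le2^T\le2^t$.

\emph{Proof of (V2).} If the row containing the given position is in no class of $\sigma(a)$, take $\sigma'=\sigma(a)$. Otherwise obtain $\sigma'$ by removing that row from its class $A$, leaving $A'$. In both cases $v_{a,\sigma'}$ does not depend on the row. In the second case, \eqref{eq:interlace} and \eqref{eq:transfer} give
\begin{align*}
0\le gR\,\big(v_{A'}(y)-v_A(y)\big)&\le\sum_{i=1}^g\big[K_{m_i,2R+1}(y,A)-K_{m_i,R+1}(y,A)\big]\\
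&\le L+\sum_{i=1}^g\big[K_{m_{i-1},R+1}(y,A)-K_{m_i,R+1}(y,A)\big]\le3L.
\end{align*}
Since $T\le6JR$, the vote changes by at most $3L/(gRJ)\le18wL/(gt)\le\kappa L/t$.

\emph{Proof of (V3).} Take $Y$ from Lemma~\ref{lem:row} and put $\tau=\log|Y|$. Let $A$ be a class of $\sigma(a)$. For $i\ge1$ every $m_i$-subset contains an $m_1$-subset, so $v_A(y)\lesssim K_{m_1,2R+1}(y,A)$. By \eqref{eq:transfer},
\[
v_A(y)\le K_{1,R+1}(y,A)+\frac{2L}g\le\tau+\frac1{R+1}\sum_{W\in A}\big(K(y\mid W)-\tau\big)_++\frac{2L}g.
\]
The second step holds because $K_{1,R+1}(y,A)$ is the median of the $2R+1$ numbers $K(y\mid W)$. Average over the classes and enlarge the sum to all $T\le4J(R+1)$ rows. Each row is distributed as $X^w$, so
\[
\E\,v_{a,\sigma(a)}(y)\le\tau+4\,\E\big(K(y\mid W)-\tau\big)_++2L/g.
\]
By (K1), $\E(\tau-K(y\mid W))_+\le\E\,2^{\tau-K(y\mid W)}\le1$. Hence Lemma~\ref{lem:row} gives $\E(K(y\mid W)-\tau)_+\le\kappa L/8+1$. The total is at most $\tau+\kappa L$ for large $L$.
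\end{proof}

This completes the proof of Theorem~\ref{thm:select}.

\subsection{Private $k$-median and $k$-means Clustering in Metric Space}

Take $\cX=V$, so that a candidate is a tuple of $k$ centers. Let $\cG$ be the family of products of $k$ closed balls. There are at most $n^2$ distinct closed balls, so we can take $L=\lceil2k\log n\rceil\le3k\log n$.

\begin{lemma}\label{lem:balls}
For every $X\in V^s$, $C^*\in V^k$ and $\eta\in(0,1]$ there is an $(\eta/k)^k$-heavy $G\in\cG$ with the following property. All but at most $\eta s$ records $x$ of $X$ satisfy $d(x,C)\le2d(x,C^*)$ for every $C\in G$.
\end{lemma}

\begin{proof}
For each center $c_j$ of $C^*$, let $r_j$ be the least radius at which the closed ball around $c_j$ contains at least $\eta s/k$ records. Let $G$ be the product of these balls. It is $(\eta/k)^k$-heavy. At most $\eta s$ records satisfy $d(x,c_j)<r_j$ for some $j$. For any other record $x$, with nearest center $c_j$, and any $C\in G$, we have $d(x,C)\le d(x,c_j)+r_j\le2d(x,c_j)$.
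\end{proof}

\begin{theorem}[Sample size]\label{thm:main}
For all $k\ge1$ and $\eps,\eta,\beta\in(0,1]$ there is $c$ such that the following holds. Let $z\in\{1,2\}$, let $(V,d)$ be any $n$-point metric space of diameter $M$, let $\delta\in(0,1/2]$, and let
\[
s=\lceil\beta\log n+c\ln(1/\delta)\rceil.
\]
There is an $(\eps,\delta)$-DP algorithm that reads $s$ random records of any dataset $D$ with $|D|\ge s$, and outputs a set $C$ of at most $k$ centers with
\[
\E\,\cost_\avg(D,C)\le2^z\,\opt_\avg(D)+\eta M^z.
\]
In particular, $o(\log n)$ records suffice whenever $\log(1/\delta)=o(\log n)$.
\end{theorem}

\begin{proof}
Put $\eta'=\eta/5$ and $\ell(x,C)=(d(x,C)/M)^z$. Sample $X=(x_1,\dots,x_s)$ from $D$ without replacement and output $C=\cA(X)$. Here $\cA$ is given by Theorem~\ref{thm:select} with privacy parameters $(\min\{\eps,\eta'\},\min\{\delta,\eta'\})$, accuracy $\eta'$, heaviness $(\eta'/k)^k$, and $\beta/(3k)$ in place of $\beta$. For each choice of sampled positions, neighboring datasets give equal or neighboring samples. So the algorithm is private.

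Let $C^*$ be optimal for $D$. Theorem~\ref{thm:select} and Lemma~\ref{lem:balls} give
\[
\E\,\ell(X,C)\le2^z\,\E\,\ell(X,C^*)+2\eta'=2^z\ell(D,C^*)+2\eta'.
\]
It remains to bound the loss on the unsampled records, if there are any. Let $x_0$ be a uniformly random one. For each $i$, compare the run on $X$ with the run in which $x_i$ is replaced by $x_0$. By privacy and the exchangeability of $x_0,\dots,x_s$,
\[
\E\,\ell(x_0,C)\le e^{\eta'}\E\,\ell(x_i,C)+\eta'\le\E\,\ell(x_i,C)+3\eta'.
\]
Averaging over $i$ gives $\E\,\ell(D,C)\le2^z\ell(D,C^*)+5\eta'$.
\end{proof}

Next we bound the additive error in the total cost, on datasets of any size. The exponential mechanism leaves an excess cost of $O(M\log n)$. We represent this excess by $O(\log n)$ sampled records and remove almost all of it with Theorem~\ref{thm:select}.

\begin{theorem}[Additive error]\label{thm:additive}
For all $k\ge1$ and $\eps,\beta\in(0,1]$ there is $c$ such that, for every $n$-point metric space of diameter $M$ and every $\delta\in(0,1/2]$, some $(\eps,\delta)$-DP $k$-median algorithm satisfies
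\[
\E\,\cost(D,C)\le5\,\opt(D)+M\big(\beta\log n+c\ln(1/\delta)\big)\qquad\text{for every }D.
\]
\end{theorem}

\begin{proof}
Let $\eta\in(0,1/2]$ be a constant to be chosen. We use Theorem~\ref{thm:select} with privacy parameters $(\min\{\eps/3,\eta\},\min\{\delta,\eta\})$, accuracy $\eta$ and heaviness $(\eta/k)^k$. It applies with
\[
s=\big\lceil(48k/\eps)\ln n+L+c'\ln(1/\delta)\big\rceil,
\]
where $c'$ depends only on $k,\eps,\eta$. The algorithm has three steps.
\begin{enumerate}
\item Draw $C_0\in V^k$ with probability proportional to $\exp(-\eps\,\cost(D,C_0)/(6M))$.
\item Keep each record $x$ independently with probability $p_x=d(x,C_0)/M$. Let $X$ consist of the first $s$ kept records, padded if necessary with copies of a fixed point of $C_0$. Let $C_1=\cA(X)$ for the loss $\ell(x,C)=\min\{1,d(x,C)/d(x,C_0)\}$, taken to be $0$ for $x\in C_0$. Put $B=C_0\cup C_1$.
\item Move each record to its nearest point of $B$, and add Laplace noise of scale $6/\eps$ to each of the at most $2k$ counts. Output a tuple $C\in V^k$ that minimizes the cost weighted by the noisy counts.
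\end{enumerate}
Steps 1 and 3 are $(\eps/3,0)$-DP. In Step 2, changing one record, or changing whether it is kept, replaces at most one element of the multiset $X$. Since $\cA$ ignores order, Step 2 is $(\eps/3,\delta)$-DP. Privacy follows by composition.

For accuracy, scale so that $M=1$. Let $H=\cost(D,C_0)=\sum_xp_x$ and $\Xi=H-\opt(D)$. For $u\ge s/4$ we have $\Pr[\Xi>u]\le n^ke^{-\eps u/6}\le e^{-\eps u/12}$. Hence $\E[\Xi\,\mathbf 1_{\Xi>s/4}]\le24/\eps$. Now condition on $C_0$.
\begin{itemize}
\item Case 1: $H>s/2$. If $\Xi\le s/4$, then $\Xi\le\opt(D)$. So in any event $\cost(D,B)\le H\le2\opt(D)+\Xi\,\mathbf 1_{\Xi>s/4}$.
\item Case 2: $H\le s/2$. We have $\cost(D,B)=\sum_xp_x\ell(x,C_1)$. The privacy of $\cA$ gives $\E\,\ell(x,C_1)\le\E[\ell(x,C_1)\mid x\text{ kept}]+3\eta$ whenever $p_x>0$. Therefore
\[
\E\,\cost(D,B)\le\E\sum_{x\text{ kept}}\ell(x,C_1)+3\eta H.
\]
The number $N$ of kept records has mean and variance at most $s/2$, so $\E(N-s)_+\le1$. Let $C^*$ be optimal for $D$. By Theorem~\ref{thm:select} and Lemma~\ref{lem:balls},
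\[
\E\sum_{x\text{ kept}}\ell(x,C_1)\le\E\sum_{x\text{ kept}}\frac{2d(x,C^*)}{p_x}+2\eta s+1\le2\opt(D)+2\eta s+1.
\]
\end{itemize}
Together, the two cases give $\E\,\cost(D,B)\le2\opt(D)+4\eta s+25/\eps$.

For every $C$, the objective in Step 3 differs from $\cost(D,C)$ by at most $\cost(D,B)$ plus the $\ell_1$ norm of the noise. That norm has mean at most $12k/\eps$. Thus
\[
\E\,\cost(D,C)\le\opt(D)+2\,\E\,\cost(D,B)+24k/\eps\le5\,\opt(D)+8\eta s+O(k/\eps).
\]
The coefficient of $\log n$ in $s$ does not depend on $\eta$, so a small enough $\eta$ gives the theorem.
\end{proof}

\section{Lower Bounds in the Sublogarithmic Setting}\label{sec:lower}

In this section we show that Theorem~\ref{thm:main} fails if either the ratio or $\delta$ is made smaller. Both arguments are standard. The first is a selection bound in the spirit of~\cite{BU,SU}, and the second is a packing bound as in~\cite{GLMRT}.

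\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $z\in\{1,2\}$, $\alpha\ge1$ and $\eps\le1$. Suppose that every $n$-point metric space has an $(\eps,\delta)$-DP algorithm with $\E\,\cost_\avg(D,C)\le\alpha\,\opt_\avg(D)+\eta M^z$ on all datasets of $s$ records.
\begin{enumerate}
\item If $\zeta=1-\alpha/2^z>0$ and $\eta,\delta\le\zeta/4$, then $s=\Omega(\log n)$.
\item For any $\alpha$, if $\eta\le1/4$, then $s\ge\frac12\ln\frac{3}{4(k/n+\delta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $Q=\lceil4ek/\zeta\rceil$ and suppose that $n\ge Q^s+Qs$. Take the points $[s]\times[Q]$ and $[Q]^s$, together with extra points to bring the total to $n$. Put each $u\in[Q]^s$ at distance $1$ from the points $(i,u_i)$, and give all other distinct pairs distance $2$. This is a metric.

Draw $u$ uniformly and let $x_i=(i,u_i)$. Then $\opt_\avg(D)\le1$. Any $k$ centers are at distance less than $2$ from at most $k$ points of $\{i\}\times[Q]$. Comparing with the dataset in which $x_i$ is resampled independently gives
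\[
\Pr[d(x_i,C)<2]\le ek/Q+\delta\le\zeta/2.
\]
So the expected average cost is at least $2^z(1-\zeta/2)$. The assumed guarantee bounds it by $\alpha+\eta2^z\le2^z(1-3\zeta/4)$, a contradiction. Hence $n<Q^s+Qs$.

(2) Give all distinct pairs distance $1$, and fix any dataset $D_0$ of $s$ records. Some point $u$ belongs to the output on $D_0$ with probability at most $k/n$. On $s$ copies of $u$ the optimum is $0$, so the output contains $u$ with probability at least $3/4$. Changing the records one at a time gives $3/4\le e^s(k/n+s\delta)\le e^{2s}(k/n+\delta)$.
\end{proof}

The dependence on $n$ cannot be removed entirely. Consider $1$-median on the Hamming cube of dimension $\log n$, with $\alpha$ fixed and $\eta$ small. If the records agree on all but a small fraction of the coordinates, an accurate center must agree with them on most of the remaining coordinates. The fingerprinting bound of~\cite[Theorem 1.4]{PTU} then gives $s=\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$ for $\eps=1$ and $\delta\le1/(8s)$. It remains open whether $(\log n)^{1-\Omega(1)}$ records suffice in every metric.

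\begin{thebibliography}{99}\small
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
\bibitem{BU} M. Bafna, J. Ullman. The price of selection in differential privacy. COLT 2017.
\bibitem{BBGN} B. Balle, J. Bell, A. Gasc\'on, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.
\bibitem{BNS} A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. RANDOM 2013.
\bibitem{BGM} J. Blocki, E. Grigorescu, T. Mukherjee. Differentially-private sublinear-time clustering. arXiv:2112.13751.
\bibitem{CHS} K. Chaudhuri, D. Hsu, S. Song. The large margin mechanism for differentially private maximization. NIPS 2014.
\bibitem{CS} A. Czumaj, C. Sohler. Sublinear-time approximation algorithms for clustering via random sampling. Random Structures and Algorithms, 2007.
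\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
\bibitem{FLT} V. Feldman, X. Lyu, K. Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.
\bibitem{GKM} B. Ghazi, R. Kumar, P. Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS 2020.
\bibitem{GLMRT} A. Gupta, K. Ligett, F. McSherry, A. Roth, K. Talwar. Differentially private combinatorial optimization. SODA 2010.
\bibitem{JNN} M. Jones, H. L. Nguyen, T. Nguyen. Differentially private clustering via maximum coverage. arXiv:2008.12388.
\bibitem{LV} M. Li, P. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}, 4th edition. Springer, 2019.
\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko, N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. Communications in Information and Systems, 2002.
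\bibitem{MT} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem{MOP} N. Mishra, D. Oblinger, L. Pitt. Sublinear time approximate clustering. SODA 2001.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.
\bibitem{NS} K. Nissim, U. Stemmer. Clustering algorithms for the centralized and local models. ALT 2018.
\bibitem{PTU} N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.
\bibitem{RT} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
\bibitem{SU} T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
\bibitem{ZY} Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. IEEE Transactions on Information Theory, 1998.
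\end{thebibliography}
\end{document}
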